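# Simpler Proofs of Condition Number Bounds for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula that identifies a causal effect is useful only if it tolerates small errors in the observed probabilities. Gordon, Kumar, Schulman and Srivastava determined this tolerance exactly: the condition number of a function of a probability distribution is the mean absolute deviation of its gradient about the median, divided by the value of the function. Their proof reduces the problem to a linear program and solves the dual.

We prove this theorem, in full generality, directly from the definition. The upper bound is the triangle inequality. For the lower bound, we sort the probability mass by gradient, cut it in half, and move mass from the lower half to the upper half. We also give a short induction for their other general theorem, on graphs with $n$ observed vertices and confounded components of size at most $c$. It improves the bound from $n\exp(O(c\log c))$ to $n\exp(O(c))$.

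## 1 INTRODUCTION

When an experiment cannot be run, its outcome can sometimes be calculated from observational data and a causal graph. The **ID** algorithm [Shpitser and Pearl, 2006] finds a formula for this calculation whenever there is one (see also Huang and Valtorta [2006]). The probabilities supplied to the formula are never exact, so one also needs to know how much it magnifies small relative errors. This factor is its *condition number*. Schulman and Srivastava [2016] showed that it can be $\Omega(\exp(n^{0.49}))$ on graphs with $n$ observed vertices.

Gordon et al. [2021] proved two general results about this quantity. The main one, their Theorem 5, is an exact formula for the condition number of any differentiable function of a distribution. The other, their Theorem 4, bounds the condition number of the output of **ID** on graphs with small confounded components.

**Our Contribution** The original proof of the exact formula has four stages:

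1. Describe the admissible perturbations by a polytope.
2. Show that the condition number is the value of a linear program over this polytope.
3. Apply strong duality.
4. Eliminate two families of variables from the dual.

The proof in Section 2 uses none of these stages and needs no lemma. It writes down one first-order expansion, bounds it term by term, and exhibits a perturbation that makes every term tight. It therefore also gives an explicit worst-case perturbation.

In Section 3 we treat the bound for small components. A single induction replaces the original analysis of "full instances" and its two-parameter recurrence, and gives a stronger bound.

**Related Work** The only earlier proofs we know of either theorem are those of Gordon et al. [2021]. The devices used here are classical in other settings. Sorting and then splitting one item at a threshold is the idea behind the lemma of Neyman and Pearson [1933] and the fractional knapsack rule of Dantzig [1957]. In causal inference, Dorn and Guo [2021] use a generalized Neyman–Pearson lemma to show that worst-case reweightings switch at a quantile. Ogryczak and Ruszczyński [2002] relate deviation about the median to tail means, and Hanley et al. [2001] discuss elementary proofs that the median minimizes absolute deviation. We invoke none of these results. Our point is that the cut can be applied straight to the definition of the condition number, with no optimization problem in between.

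Section 3 follows Gordon et al. [2021] in tracking multiplicative errors through **ID**, as Bhattacharyya et al. [2021] also do for a learning problem. Dividing by the unwanted conditionals, which we do in eq. (7), is the idea behind the *fixing* operation of Richardson et al. [2023]. More recently, Lodato et al. [2026] have described the control flow of **ID**, and Bellot [2026] has studied instability under perturbations in total variation distance.

**Notation and Terminology for Graphical Models** A causal graph $G$ is a directed acyclic graph with observed vertices $V$ and parentless latent vertices. Each observed vertex is a variable with finitely many values. Bold lower-case letters denote assignments, and $\mathbf v_A$ is the restriction of $\mathbf v$ to $A$.

Link two observed vertices if they share a latent parent. The resulting connected components are the confounded components, or *C-components*, of $G$. For $A\subseteq V$, the graph $G[A]$ is obtained by deleting the observed vertices outside $A$. Each of its C-components lies inside one of $G$.

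If the effect $P(\mathbf y\mid \mathbf{do}(\mathbf x))$ is *identifiable*, meaning determined by $G$ and the distribution of $V$, then **ID** terminates and returns an expression for it [Shpitser and Pearl, 2006]. We use this fact only to know that the expression in Theorem 2 exists.

### 1.1 DESCRIPTION OF RESULTS

Let $\Omega$ be a finite set, and let $\Delta_\Omega^+$ consist of the probability distributions on $\Omega$ other than point masses. Zero probabilities are allowed. The *relative error* $\mathrm{Rel}(P,Q)$ is the least $t\ge0$ such that

$$|Q(\omega)-P(\omega)|\le tP(\omega)\qquad\text{for all }\omega\in\Omega,$$

and is infinite if there is no such $t$. If $P\in\Delta_\Omega^+$ and $\mathrm{Rel}(P,Q)<1$, then the distribution $Q$ has the same support as $P$, so it also lies in $\Delta_\Omega^+$.

**Definition 1 (Condition number).** For a function $f$ with $f(P)>0$,

$$\kappa(f,P):=\lim_{\varepsilon\downarrow0}\ \sup_{Q:\ 0<\mathrm{Rel}(P,Q)\le\varepsilon}\ \frac{|f(Q)-f(P)|}{f(P)\,\mathrm{Rel}(P,Q)},\tag{1}$$

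where $Q$ ranges over distributions on $\Omega$. The supremum is monotone in $\varepsilon$, so the limit exists in $[0,\infty]$.

We state the bound for small components first.

**Theorem 2.** *Suppose that $G$ has $n$ observed vertices and no C-component with more than $c$ vertices. Let $F$ be the expression that **ID** returns for an identifiable effect $P(\mathbf y\mid\mathbf{do}(\mathbf x))$. Then, at every strictly positive $P$,*

$$\kappa(F,P)\le 2c\,3^{c-1}\,n.$$

This is proved in Section 3. The bound obtained by Gordon et al. [2021] in the proof of their Theorem 4 is $(2c)^{c+1}n$, which is larger for every $c\ge1$. We now come to the main theorem.

**Theorem 3** (Gordon et al. [2021, Theorem 5]). *Let $f:\Delta_\Omega^+\to\mathbb R_+$ be positive and differentiable at $P\in\Delta_\Omega^+$, and let $(d_\omega)_{\omega\in\Omega}$ be its gradient there. Then*

$$\kappa(f,P)=\frac1{f(P)}\,\min_{\gamma\in\mathbb R}D(\gamma),\qquad\text{where } D(\gamma):=\sum_{\omega\in\Omega}P(\omega)\,|d_\omega-\gamma|.$$

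## 2 DIFFERENTIABLE FUNCTIONS OF PROBABILITY DISTRIBUTIONS

*Proof of Theorem 3.* Let $Q$ be a distribution with $\mathrm{Rel}(P,Q)=t\in(0,1)$. The entries of $Q-P$ sum to zero and have absolute value at most $t$. By differentiability, for every $\gamma$,

$$f(Q)-f(P)=\sum_\omega (d_\omega-\gamma)\bigl(Q(\omega)-P(\omega)\bigr)+o(t),\tag{2}$$

uniformly in $Q$ as $t\to0$.

*Upper bound.* Since $|Q(\omega)-P(\omega)|\le tP(\omega)$, the sum in (2) has absolute value at most $tD(\gamma)$. Hence $f(P)\,\kappa(f,P)\le D(\gamma)$ for every $\gamma$.

*Lower bound.* Lay intervals of lengths $P(\omega)$ end to end along $[0,1]$, in nondecreasing order of $d_\omega$, and cut at $1/2$. Let $L(\omega)$ and $R(\omega)$ be the lengths of the parts of interval $\omega$ to the left and right of the cut. Let $m$ be the value of $d$ for an interval that contains the cut point. Then $P=L+R$, and both $L$ and $R$ have total mass $1/2$. Also $d_\omega\le m$ wherever $L(\omega)>0$, and $d_\omega\ge m$ wherever $R(\omega)>0$, so

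$$(d_\omega-m)\bigl(R(\omega)-L(\omega)\bigr)=P(\omega)\,|d_\omega-m|.\tag{3}$$

For $0<t<1$, take the distribution

$$Q:=(1-t)L+(1+t)R=P+t(R-L).\tag{4}$$

We have $|R(\omega)-L(\omega)|\le P(\omega)$, with equality unless the cut splits interval $\omega$. As $P$ is not a point mass, some interval of positive length is not split, so $\mathrm{Rel}(P,Q)=t$. By (3), the sum in (2) with $\gamma=m$ equals $tD(m)$. Letting $t\downarrow0$ gives $f(P)\,\kappa(f,P)\ge D(m)$.

Thus $D(m)\le f(P)\,\kappa(f,P)\le D(\gamma)$ for every $\gamma$, which is the theorem. □

**Remark 4.** Ties among the $d_\omega$ may be ordered arbitrarily, and intervals may have length zero, so neither needs a separate case. The proof also shows that every median $m$ of $d$ under $P$ minimizes $D$. Indeed, for any median, the intervals with $d_\omega<m$ lie in $[0,1/2]$ and those with $d_\omega>m$ lie in $[1/2,1]$. This is all that (3) requires.

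As an illustration, take $f(P)=P(1)+2P(2)+4P(3)$ at $P=(0.2,0.5,0.3)$. The cut gives $L=(0.2,0.3,0)$, $R=(0,0.2,0.3)$ and $m=2$. The perturbation (4) raises $f$ from $2.4$ by $0.8t=tD(2)$, and $\kappa(f,P)=1/3$.

The forms of the theorem that Gordon et al. [2021] use in applications, their Corollaries 10 and 11, follow as in their paper.

**Corollary 5.** *In the setting of Theorem 3, let $\delta=d/f(P)$ be the gradient of $\log f$, and let $M$ be a median of $\delta$ under $P$. Then*

$$\kappa(f,P)=\mathbb E_P|\delta-M|\le\sqrt{\mathrm{Var}_P(\delta)}.$$

*Proof.* The equality is Theorem 3 with Remark 4. Taking $\gamma=\mathbb E_P[d]$ in the upper bound gives $\kappa(f,P)\le\mathbb E_P|\delta-\mathbb E_P\delta|$. Now apply the Cauchy–Schwarz inequality. □

## 3 AN UPPER BOUND FOR SMALL C-COMPONENTS

This section is independent of the previous one. We first recall the algorithm. List the observed vertices of the current graph in topological order as $V_1,\dots,V_n$. For a strictly positive $P$ and a set $T$ with $V\setminus X\subseteq T\subseteq V$, define

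$$P^T(\mathbf v_T):=\prod_{V_i\in T}P(v_i\mid v_1,\dots,v_{i-1}),\tag{5}$$

where the variables outside $T$ take their values from $\mathbf x$. Summing out the variables of $T$ from last to first shows that $P^T$ is a strictly positive distribution.

**Algorithm 1: $\mathbf{ID}(\mathbf y,\mathbf x,P,G)$, after Shpitser and Pearl [2006].** The sets $X,Y\subseteq V$ are disjoint and $Y\neq\varnothing$. Write $S=V\setminus X$, and execute the first line that applies.

1. If $X=\varnothing$, return the marginal $P(\mathbf y)$.
2. Let $A$ consist of $Y$ and its observed ancestors. If $A\ne V$, return $\mathbf{ID}(\mathbf y,\mathbf x_{X\cap A},P_A,G[A])$, where $P_A$ is the marginal on $A$.
3. Let $W$ consist of the vertices of $S$ with no directed path to $Y$ in $G[S]$, counting paths of length zero. If $W\ne\varnothing$, return $\mathbf{ID}(\mathbf y,\mathbf x\cup\mathbf w,P,G)$ for a fixed assignment $\mathbf w$.
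4. If $G[S]$ has C-components $S_1,\dots,S_k$ with $k\ge2$, return $\sum_{\mathbf v}\prod_j\mathbf{ID}(\mathbf v_{S_j},\mathbf v_{V\setminus S_j},P,G)$, summing over the $\mathbf v$ that extend $\mathbf x\cup\mathbf y$.
5. If $V$ is a single C-component, fail.
6. If $S$ is a C-component of $G$, return the marginal $P^S(\mathbf y)$.
7. Let $T$ be the C-component of $G$ containing $S$. Return $\mathbf{ID}(\mathbf y,\mathbf x_{X\cap T},P^T,G[T])$.

The choice of line never depends on $P$. The idea of the proof is that each vertex deleted from the graph costs at most a factor of three.

*Proof of Theorem 2.* For positive numbers or vectors, put $\lambda(a,b):=\max_i|\log(b_i/a_i)|$. The error $\lambda$ of a product or quotient is at most the sum of the errors of its factors. The error of a sum of positive terms is at most the largest error of a term, since the inequalities $e^{-r}a_i\le b_i\le e^ra_i$ can be added. So for strictly positive distributions $P$ and $Q$, every marginal has error at most $\lambda(P,Q)$, and every conditional has error at most $2\lambda(P,Q)$.

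Let $K(n):=\min\{3^{n-1},\,2c\,3^{c-1}\}$, which is nondecreasing and at least $1$. We claim that, for all strictly positive distributions $P$ and $Q$,

$$\lambda\bigl(F(P),F(Q)\bigr)\le |S|\;K(n)\;\lambda(P,Q).\tag{6}$$

First consider a C-component $T\supseteq S$. By the chain rule, (5) can also be written as

$$P^T(\mathbf v_T)=\frac{P(\mathbf v)}{\prod_{V_i\notin T}P(v_i\mid v_1,\dots,v_{i-1})}.\tag{7}$$

By (5), the map $P\mapsto P^T$ multiplies errors by at most $2|T|\le2c$. By (7), it multiplies them by at most $1+2(n-|T|)\le3^{n-|T|}$. Since $K(|T|)\le3^{|T|-1}\le3^{c-1}$, these two estimates give

$$K(|T|)\,\lambda(P^T,Q^T)\le K(n)\,\lambda(P,Q).\tag{8}$$

Now prove (6) by induction on the depth of the recursion. Every graph that occurs has C-components of size at most $c$, and line 5 is never executed.

- Lines 1 and 6 return a marginal of $P$ or of $P^S$. Its error is at most $K(n)\lambda(P,Q)$, using (8) for line 6.
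- Lines 2, 3 and 7 pass to a call for which the right side of (6) is no larger. On lines 2 and 3, none of its three factors increases. On line 7, $S$ is unchanged and (8) applies.
- On line 4, the $j$th factor has error at most $|S_j|K(n)\lambda(P,Q)$. The $S_j$ partition $S$, so each product satisfies (6), and hence so does their sum.

This proves (6). Finally, put $B=2c\,3^{c-1}n$. If $\mathrm{Rel}(P,Q)=t<1$, then $\lambda(P,Q)\le-\log(1-t)$, and (6) gives

$$\frac{|F(Q)-F(P)|}{F(P)}\le(1-t)^{-B}-1=Bt+O(t^2).$$

Hence $\kappa(F,P)\le B$. □

**Remark 6.** Gordon et al. [2021] show that two expressions can agree on all distributions compatible with $G$ and still have different condition numbers. That issue does not arise here, because (5) and (7) agree on *every* strictly positive distribution. Also, (6) is uniform in $\mathbf x$ and $\mathbf y$, so the bound holds for the whole table $P(Y\mid\mathbf{do}(X))$, with error measured in the worst entry.

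## 4 CONCLUSION

The exact formula for the condition number follows from the triangle inequality and one explicit perturbation, which scales the lower half of the probability mass by $1-t$ and the upper half by $1+t$. The bound for small C-components follows from a single induction once the chain rule is used to count deleted vertices, and in the form (6) it covers perturbations of any size.

Theorem 2 bounds the condition number of every output of **ID** by $\exp(O(n))$, while the examples of Schulman and Srivastava [2016] reach $\Omega(\exp(n^{0.49}))$. We do not know the true worst-case rate.

## References

A. Bellot. Two layers of instability in causal estimation. arXiv:2606.21185, 2026.

A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.

G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

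J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. arXiv:2102.04543, 2021.

S. L. Gordon, V. M. Kumar, L. J. Schulman, and P. Srivastava. Condition number bounds for causal inference. In *Proc. 37th UAI*, PMLR 161:1948–1957, 2021.

J. A. Hanley, L. Joseph, R. W. Platt, M. K. Chung, and P. Bélisle. Visualizing the median as the minimum-deviation location. *The American Statistician*, 55(2):150–152, 2001.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *Proc. 22nd UAI*, pages 217–224, 2006.

I. Lodato, S. Hiranandani, and A. V. Iyer. On the trajectories of the ID algorithm. arXiv:2611.25877, 2026.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

W. Ogryczak and A. Ruszczyński. Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization*, 13(1):60–78, 2002.

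T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361, 2023.

L. J. Schulman and P. Srivastava. Stability of causal inference. In *Proc. 32nd UAI*, pages 666–675, 2016. See also the authors' erratum.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proc. AAAI*, pages 1219–1226, 2006.
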